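# The Price of Withholding Layers: Minimax Error Floors for FedP3-Type Training on Shared-Hessian Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedP3 (Yi et al., 2024), each client trains locally and discloses only a few layers of the result. We ask how much accuracy this restriction costs when the local solver and the aggregation rule are chosen optimally.

We study $n$ quadratic objectives with a shared Hessian of condition number at most $\kappa$, in unrestricted dimension. Clients are stateless and take $K$ steps of any coordinatewise optimizer per round. Over the whole of training, each client discloses at most $v$ of $\ell$ equal layers.

We prove that $K$ local steps have exactly the minimax error of a single step at condition number
$$\kappa_K=\coth^2\!\big((2K-1)\operatorname{artanh}\kappa^{-1/2}\big)\asymp 1+\kappa/K^2 .$$
When $v=1$ and $\ell$ divides $n$, this error is exactly $\frac{\ell-1}{n-1}\kappa_K\Delta^*$, where $\Delta^*$ is the heterogeneity gap. Under the same divisibility condition, we determine it up to absolute constants for every $v<\ell$. Local gradient descent with a fixed step size of at most $1/L$, where $L$ is the smoothness constant, cannot bring the effective condition number below $\sqrt\kappa/3$, whatever the aggregation rule.

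## 1 Introduction

In federated learning (FL), a server and $n$ clients cooperate to solve
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$
where only client $i$ has access to $f_i$. The FedP3 framework of Yi et al. (2024) adds a restriction motivated by privacy. Each client is assigned a set of layers before training begins, and after its local steps it returns only those layers.

The convergence theorem of FedP3 treats a simpler process. Clients take one local step, and the uploaded coordinates are redrawn in every round, as in permutation compression (Szlendak et al., 2022). Each client therefore discloses every layer sooner or later. This leaves open how accurate training can be when some layers are never disclosed. It also leaves open the value of three design choices in FedP3: the number of local steps, the number of layers per client, and the aggregation rule.

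Some loss of accuracy is expected, since the server hears about each layer from only some of the clients. Client sampling has the same drawback. Withholding layers has a further cost: it turns disagreement along directions of high curvature into error along directions of low curvature. Philippenko and Dieuleveut (2024) identified this sensitivity to conditioning for sparsified stochastic gradient descent on least squares. Their analysis concerns one algorithm, without local steps.

We determine how much of this cost can be removed. The setting is quadratic objectives with a shared Hessian, stateless clients and coordinatewise local optimizers. Explicit upper bounds assume that the number of layers divides $n$. Our contributions are:

- **Exact Value of Local Training:** In the worst case over dimensions, $K$ local steps are equivalent to replacing $\kappa$ by $\kappa_K$. The lower bound allows pruning, Adam-type updates, adaptive layer selection, arbitrary aggregation and unlimited rounds.
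- **Tight Error Floor:** We give the exact minimax error for one layer per client, and its order for every $v<\ell$.
- **Limits of Local Gradient Descent:** With a fixed step size of at most $1/L$, its effective condition number is at least $\sqrt\kappa/3$, and it returns to order $\kappa$ when local training is too long. An explicit linear solver attains the optimal order.
- **Value of Aggregation:** For a fixed linear solver, simple averaging is exactly optimal with one layer per client. When few layers are withheld, an imputation rule improves on it by a factor whose order we determine.

## 2 Approach

We consider objectives
$$f_i(w)=\tfrac12 w^\top Hw-b_i^\top w,\qquad H\succ0 . \tag{2}$$
The $d$ coordinates are split into $\ell$ layers of equal size. Throughout, $n\ge2$ and $1\le v<\ell$. We write
$$q:=v/\ell,\qquad \delta:=1-q$$
for the disclosed and withheld fractions.

Let $\bar b$ be the mean of the $b_i$, and let $\|x\|_A^2=x^\top Ax$. The error of a model and the heterogeneity gap (Li et al., 2020) are
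$$f(w)-f^{\inf}=\tfrac12\|Hw-\bar b\|_{H^{-1}}^2,\qquad
\Delta^*:=f^{\inf}-\frac1n\sum_i f_i^{\inf}=\frac1{2n}\sum_i\|b_i-\bar b\|_{H^{-1}}^2 . \tag{3}$$
With full uploads, problem (2) can be solved exactly. Any error floor is therefore caused by withholding layers.

**Local update.** In a *$K$-step run*, the server picks a client $i$, a starting point $w^0$ and measurable maps $\psi_{k,j}$. For $k=0,\dots,K-1$, the client computes
$$g^k=\nabla f_i(w^k),\qquad w^{k+1}_j=\psi_{k,j}(g^0_j,\dots,g^k_j)\quad\text{for all } j\in[d]. \tag{4}$$
It then uploads the requested layers of $w^K$ and keeps no state.

Rule (4) includes gradient descent, momentum, Adam and layer-specific step sizes. It also includes the global and local pruning of FedP3, with masks set by the server or drawn at random. We let the server draw all randomness, which can only help it.

The rule excludes operations that couple coordinates outside the gradient, such as line search and norm clipping. Some restriction of this kind is necessary, since an unrestricted client could encode all of $b_i$ in one real number.

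**Layer-wise aggregation.** A *$K$-step protocol* makes any number of runs, chosen adaptively, subject to one constraint:

> Over all runs, each client uploads at most $v$ distinct layers.

It outputs any measurable function $\hat w$ of its randomness and the uploads. This covers simple, weighted and attention-based aggregation.

We give $H$ to the server, which strengthens the lower bounds. Our protocols could also learn it. Their layer sets cover the model, so one-step runs from $0,e_1,\dots,e_d$ reveal $H$ without disclosing any further layer.

For $K=1$, a run reveals at most the requested layers of $b_i$, and it can reveal them exactly. A one-step protocol is thus a procedure that *reads* at most $v$ layers of each $b_i$ and then estimates $\bar b$.

## 3 Theoretical Analysis

**Definition 1 (Minimax Error Floor).** Let $\rho_K(H)$ be the infimum of the constants $C$ for which some $K$-step protocol satisfies
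$$\mathbb E[f(\hat w)-f^{\inf}]\le C\Delta^*\qquad\text{for all } b_1,\dots,b_n .$$
Let $\mathcal E_K(\kappa)$ be the supremum of $\rho_K(H)$ over all dimensions and all $H$ of condition number at most $\kappa$.

The quantity $\rho_K(H)$ does not change when $H$ is rescaled. For $\kappa>1$, define
$$\kappa_K:=\coth^2\!\big((2K-1)\operatorname{artanh}\kappa^{-1/2}\big).$$
Then $\kappa_1=\kappa$. The inequalities $\tanh(Nx)\le N\tanh x$ for $N\ge1$, $\coth^2x\le1+x^{-2}$ and $\operatorname{artanh}y\ge y$ give
$$\max\Big\{1,\frac{\kappa}{(2K-1)^2}\Big\}\le\kappa_K\le1+\frac{\kappa}{(2K-1)^2}.$$

**Theorem 1 (Exact Value of Local Training).** *In the model of Section 2, for all $n,\ell,v$, all $K\ge1$ and all $\kappa>1$,*
$$\mathcal E_K(\kappa)=\mathcal E_1(\kappa_K).$$

Given $H$, the upper bound uses two linear runs per client. Nonlinear coordinatewise updates, pruning and further rounds therefore bring no worst-case gain, not even in the constant.

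**Theorem 2 (Error Floor).** *In the model of Section 2, the following hold. The lower bounds hold for every $n\ge2$, and the upper bounds hold when $\ell$ divides $n$.*

*(a) If $v=1$, then*
$$\mathcal E_K(\kappa)=\frac{\ell-1}{n-1}\,\kappa_K .$$

*(b) For every $v<\ell$,*
$$\frac{(1-\sqrt q)^2}{q}\,\kappa_K\le(n-1)\,\mathcal E_K(\kappa)\le\frac{1-q}{q}\,\kappa_K .$$

*(c) For every $v<\ell$, with $\Psi:=\max\{\delta\sqrt{\kappa_K},\ \delta^2\kappa_K\}/q$,*
$$\Psi/22\le(n-1)\,\mathcal E_K(\kappa)\le16\,\Psi .$$

The two sides of (b) agree asymptotically as $q\to0$.

The lower bounds come from Gaussian distributions of $(b_i)$ that do not depend on the protocol, so they persist however long it runs. Moreover, $\|\nabla f\|^2\ge2\lambda_{\min}(H)(f-f^{\inf})$. Hence no vanishing gradient bound, such as Theorem 1 of Yi et al. (2024), extends to fixed layer sets.

For comparison, suppose that $R$ uniformly sampled clients upload their whole gradient. By (3) and the variance formula for sampling without replacement, the error is
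$$\frac{n-R}{R(n-1)}\,\Delta^*. \tag{5}$$
For $R=n/\ell$, this equals $\frac{\ell-1}{n-1}\Delta^*$. Spreading the same number of disclosed layers over all clients, one layer each, therefore costs **exactly the factor $\kappa_K$**. A similar separation holds when layers are redrawn.

**Corollary 1 (Redrawn Layers).** *Let $\ell=n$ and $1\le R\le n/4$. Consider $R$ rounds of $K$-step runs in which each client uploads one freely chosen layer per round. There are an $H$ of condition number at most $\kappa$ and a Gaussian distribution of $(b_i)$ on which every such protocol has*
$$\mathbb E[f(\hat w)-f^{\inf}]\ge\frac{\kappa_K}{4R}\,\mathbb E\Delta^*>0 .$$
*With $H$ known and the same total upload, client sampling has error at most $\Delta^*/R$.*

We next fix the local solver, as an implementation would. Normalize the spectrum of $H$ to lie in $[1/\kappa,1]$, so that $L=1$.

**Definition 2 (Fixed Linear Solver).** Let $\varphi$ be a polynomial with $0<\lambda\varphi(\lambda)\le1$ on $[1/\kappa,1]$. The solver $\varphi$ returns $w^0-\varphi(H)\nabla f_i(w^0)$. Let $\mathcal E^\varphi(\kappa)$ be the minimax floor over these Hessians when every run must use this solver. The *effective condition number* of the solver is
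$$\chi_\varphi:=\frac{\max_{[1/\kappa,1]}\lambda\varphi(\lambda)^2}{\min_{[1/\kappa,1]}\lambda\varphi(\lambda)^2}.$$

When $\ell$ divides $n$, we use the following *balanced assignment*. Let $S_1,\dots,S_\ell$ be the cyclic windows of $v$ consecutive layers. Each window is given to $n/\ell$ clients, uniformly at random, once before training.

**Theorem 3 (Fixed Local Solvers).**

*(a) For every solver in Definition 2, $\mathcal E^\varphi(\kappa)=\mathcal E_1(\chi_\varphi)$.*

*(b) Let $\ell$ divide $n$. Run FedP3 with solver $\varphi$, the balanced assignment, full participation, no pruning and simple averaging. Its iterates converge to a point $w^\infty$. The worst-case value of $\mathbb E[f(w^\infty)-f^{\inf}]/\Delta^*$ is exactly*
$$\frac{\delta\,\chi_\varphi}{q(n-1)}.$$

*(c) For $K$ steps of gradient descent with step size $\gamma\in(0,1]$, the number $\chi_\varphi$ is within a factor of $3$ of*
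$$\min\big\{\kappa,\ \max\{\gamma K,\ \kappa/(\gamma K)\}\big\}.$$
*In particular, $\chi_\varphi\ge\sqrt\kappa/3$.*

*(d) An explicit $K$-step solver has $\chi_\varphi\le4\pi^4\max\{1,\kappa/K^2\}$.*

The theorem has a simple interpretation. Uploading layers of the gradient corresponds to $\varphi=1$. Uploading layers of the local minimizer corresponds to the limit $\varphi=1/\lambda$. Both have effective condition number $\kappa$. The ideal message lies halfway between them, at $\varphi=\lambda^{-1/2}$, and gradient descent approximates this function poorly.

Parts (a) and (b), together with Theorem 2, also settle the value of aggregation for a fixed solver. Simple averaging is exactly optimal for $v=1$. For general $v$, it loses a factor of order $\min\{1/\delta,\sqrt{\chi_\varphi}\}$.

**Table 1:** Minimax floor for $v=1$ and $\ell\mid n$, in units of the client-sampling error $\frac{\ell-1}{n-1}\Delta^*$.

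| Local training | Floor under the best aggregation rule |
|---|---|
| One step | $\kappa$ |
| Gradient descent, $1\le\gamma K\le\sqrt\kappa$ | $\Theta(\kappa/(\gamma K))$ |
| Gradient descent, $\sqrt\kappa\le\gamma K\le\kappa$ | $\Theta(\gamma K)$ |
| Gradient descent, $\gamma K\ge\kappa$ | $\Theta(\kappa)$ |
| Best $K$-step protocol | $\kappa_K$ |

## 4 Conclusion

We have determined the minimax cost of withholding layers for shared-Hessian quadratics with stateless, coordinatewise local training. Local steps reduce this cost through an exact change of the condition number, and order $\sqrt\kappa$ well-designed steps remove the dependence on conditioning.

The lower bounds apply to every larger class of objectives. The upper bounds use the shared Hessian, and the exact constant for $1<v<\ell$ remains open. We treat the layer budget as a constraint and do not claim that it gives a formal privacy guarantee.

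## A Extended Related Work

### A.1 Sparsification and Curvature

The closest work is that of Philippenko and Dieuleveut (2024). They compute the limiting variance of compressed least-mean-squares iterations and find that partial participation tolerates ill-conditioning better than coordinate sampling does. Theorem 2 establishes such a gap against all aggregation rules in our model, for every number of local steps.

The idea of multiplying a gradient by the inverse square root of a smoothness matrix before sparsifying it is due to Safaryan et al. (2021). Their clients use that matrix explicitly. Theorem 1 gives the exact worst-case value of what $K$ gradient evaluations can achieve in its place.

Suresh et al. (2017) and Acharya et al. (2021) prove lower bounds under communication or coordinate constraints, without local training. Jhunjhunwala et al. (2021) improve the decoding of sparsified vectors by using correlations across clients and rounds.

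### A.2 Local and Subnetwork Training

Charles and Konečný (2021) describe local updates on quadratics as polynomials in the Hessian. They study the trade-off between conditioning and the bias caused by unequal Hessians, and Wang (2026) determines that trade-off exactly for a class of spectral filters. That bias vanishes in (2), so our floor has a different source.

Shulgin and Richtárik (2023) compute the bias of independent subnetwork training on quadratics. It arises in a specific iteration that evaluates gradients at pruned models.

### A.3 Proof Techniques

Chebyshev preconditioning (Johnson et al., 1983) and tridiagonal hard instances (Nesterov, 2004) are classical. Scaman et al. (2017) use both to obtain matching orders in decentralized optimization. Our construction attaches a chain to every coordinate of an arbitrary one-step instance, which makes the reduction exact.

Lemma 2 is the permutation variance formula of Hoeffding (1951). The imputation rule in Appendix C.2 is in the spirit of regression estimators in survey sampling (Cochran, 1977).

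## B Extended Theoretical Analysis

We collect three tools. The first transfers guarantees between Hessians. The other two give upper and lower bounds for one-step protocols.

### B.1 Changing the Hessian

**Lemma 1.** *Suppose $\Phi^\top H_2^{-1}\Phi=H_1^{-1}$. Then the instances $(H_1,(b_i))$ and $(H_2,(\Phi b_i))$ have the same $\Delta^*$. For every $w$, the error of $\Phi^\top w$ in the first instance is at most the error of $w$ in the second.*

*Proof.* The map $\Phi$ is an isometry from $\|\cdot\|_{H_1^{-1}}$ to $\|\cdot\|_{H_2^{-1}}$, so the first claim follows from (3). Its adjoint $\Phi^*=H_1\Phi^\top H_2^{-1}$ has norm one and satisfies $\Phi^*\Phi=I$. Hence
$$H_1\Phi^\top w-\bar b=\Phi^*(H_2w-\Phi\bar b),$$
and (3) gives the second claim. ∎

### B.2 Linear Aggregation

**Lemma 2.** *Let $\ell$ divide $n$, and let $s(i)$ be the window of client $i$ in the balanced assignment. Let $D_1,\dots,D_\ell$ be matrices with average $I$, and put $\hat b=\frac1n\sum_iD_{s(i)}b_i$. In every inner-product norm,*
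$$\mathbb E\|\hat b-\bar b\|^2=\frac1{n-1}\cdot\frac1n\sum_{i=1}^n\frac1\ell\sum_{s=1}^\ell\|(D_s-I)(b_i-\bar b)\|^2 .$$

*Proof.* List each window $n/\ell$ times as $s_1,\dots,s_n$, and put $z_{it}=(D_{s_t}-I)(b_i-\bar b)$. Then $n(\hat b-\bar b)=\sum_iz_{i,\sigma(i)}$ for a uniform permutation $\sigma$.

All row and column sums of $(z_{it})$ vanish, so $\sum_{i'\ne i,\,t'\ne t}z_{i't'}=z_{it}$. Therefore
$$\mathbb E\Big\|\sum_iz_{i,\sigma(i)}\Big\|^2=\Big(\frac1n+\frac1{n(n-1)}\Big)\sum_{i,t}\|z_{it}\|^2=\frac1{n-1}\sum_{i,t}\|z_{it}\|^2 .$$
Dividing by $n^2$ proves the claim. ∎

If $D_sx$ depends only on the layers $S_s$ of $x$, then $\hat w=H^{-1}\hat b$ is the output of a one-step protocol. For such matrices,
$$\frac1\ell\sum_s\|(D_s-I)x\|_{H^{-1}}^2\le\omega\|x\|_{H^{-1}}^2\ \text{ for all }x
\quad\Longrightarrow\quad\rho_1(H)\le\frac{\omega}{n-1}. \tag{6}$$

### B.3 A Bayesian Lower Bound

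Split $\mathbb R^d$ into $\ell$ layers, which may here be unequal or empty. Let $\Pi$ be an orthogonal projection of rank $a\ge1$, let $\varepsilon>0$, and put
$$\Sigma=\varepsilon\Pi+(I-\Pi).$$
For a set $S$ of layers, let $F_S$ be the matrix whose columns are the corresponding coordinate vectors. Define
$$J_S=F_S(F_S^\top\Sigma F_S)^{-1}F_S^\top ,$$
with $J_S=0$ if $S$ contains no coordinate.

**Lemma 3.** *If the average of $\operatorname{tr}(\Pi J_S)$ over all sets $S$ of $v$ layers is at most $a\eta$, then*
$$(n-1)\,\mathcal E_1(\kappa)\ge\frac{\kappa a\,(1/\eta-\varepsilon)}{\kappa a\varepsilon+d-a}.$$

*Proof.* **Symmetrization.** Take the direct sum of $\ell!$ copies of the construction, one for each relabeling of the layers. This multiplies $a$ and $d$ by $\ell!$ and leaves the claimed bound unchanged. The layers now have equal size, and $\operatorname{tr}(\Pi J_S)\le a\eta$ for *every* set $S$ of $v$ layers.

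**The prior.** Let $H^{-1}=\kappa\Pi+(I-\Pi)$. Draw $b_i=z+\zeta_i$, where $z\sim\mathcal N(0,\tau I)$ and the $\zeta_i\sim\mathcal N(0,\Sigma)$ are independent. By (3),
$$\mathbb E\Delta^*=\frac{n-1}{2n}(\kappa a\varepsilon+d-a). \tag{7}$$

**The posterior.** Fix the randomness of the protocol. We may assume that it reads exactly $v$ layers of each $b_i$, since extra reads can be ignored. Let $\mathcal F$ denote its observations.

The event that the protocol follows a given sequence of reads is determined by the coordinates read along that sequence. On this event, the posterior is therefore the ordinary Gaussian conditional law given those coordinates. If $S^{(i)}$ is the set read from client $i$, then
$$\operatorname{Cov}(z\mid\mathcal F)=X^{-1},\qquad X=\tau^{-1}I+\sum_iJ_{S^{(i)}} .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\Pi X^{-1})\ge\frac{a^2}{\operatorname{tr}(\Pi X)}\ge\frac a{n\eta+1/\tau}.$$

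Given all the $b_i$, the vector $\Pi z$ has mean $\alpha\Pi\bar b$ and covariance $(\alpha\varepsilon/n)\Pi$, where $\alpha=\tau/(\tau+\varepsilon/n)<1$. The law of total variance gives
$$\operatorname{tr}(\Pi X^{-1})\le\frac{a\varepsilon}n+\operatorname{tr}\big(\Pi\operatorname{Cov}(\bar b\mid\mathcal F)\big).$$

**The error.** Since $H\hat w$ is $\mathcal F$-measurable,
$$\mathbb E[f(\hat w)-f^{\inf}]\ge\frac\kappa2\,\mathbb E\|\Pi(H\hat w-\bar b)\|^2\ge\frac{\kappa a}2\Big(\frac1{n\eta+1/\tau}-\frac\varepsilon n\Big).$$
Divide by (7) and let $\tau\to\infty$. ∎

## C Missing Proofs

### C.1 Proof of Theorem 1

The case $K=1$ is trivial, so let $K\ge2$. Put
$$N=2K-1,\qquad\theta=2\operatorname{artanh}\kappa^{-1/2},\qquad\xi=\cosh\theta=\frac{\kappa+1}{\kappa-1}.$$
Then $(\xi+1)/(\xi-1)=\kappa$ and $\kappa_K=\coth^2(N\theta/2)$.

**Upper bound.** Every polynomial $\varphi(\lambda)=\sum_{k<K}c_k\lambda^k$ can be applied by a run of the form (4). Indeed, set
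$$w^{k+1}=w^0+(g^k-g^0)-c_{K-1-k}\,g^0 .$$
Since $g^k-g^0=H(w^k-w^0)$, this is Horner's rule, and
$$w^K=w^0-\varphi(H)\nabla f_i(w^0). \tag{8}$$

Scale $H$ to have spectrum in $[\xi-1,\xi+1]$. Let $T_N$ be the Chebyshev polynomial of degree $N$, and define
$$h(\lambda)=T_N(\xi)-T_N(\xi-\lambda).$$
On $[\xi-1,\xi+1]$, the values of $h$ lie in $[\cosh N\theta-1,\ \cosh N\theta+1]$. So $h(H)$ is positive definite, with condition number at most $\coth^2(N\theta/2)=\kappa_K$.

Because $N$ is odd, $T_N(x)\le T_N(\xi)$ for all $x\le\xi$, and $T_N(x)\ge T_N(\xi)$ for all $x\ge\xi$. Thus $h(\lambda)/\lambda$ is a polynomial of degree $2K-2$ that is nonnegative on the whole real line. It is therefore a sum of two squares:
$$h(\lambda)=\lambda\big(\varphi_1(\lambda)^2+\varphi_2(\lambda)^2\big),\qquad\deg\varphi_1,\deg\varphi_2\le K-1 .$$

Define
$$\Phi=\begin{pmatrix}\varphi_1(H)\\ \varphi_2(H)\end{pmatrix},\qquad H'=h(H)\oplus h(H),$$
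and place both copies of coordinate $j$ in the layer of $j$. Then $\Phi^\top H'^{-1}\Phi=H^{-1}$.

By (8), two runs from $w^0=0$ reveal any given layer of $\Phi b_i$ while uploading only that layer. We can therefore execute any one-step protocol for $(H',(\Phi b_i))$. Lemma 1 gives
$$\rho_K(H)\le\rho_1(H')\le\mathcal E_1(\kappa_K).$$

**Lower bound.** Let $H'$ be any positive definite matrix on $\mathbb R^d$ of condition number at most $\kappa_K$. We construct an $H$ of condition number at most $\kappa$ with $\rho_K(H)\ge\rho_1(H')$.

*Step 1: a family of chains.* For $m\in[-1,1]$, let $A_m$ be the symmetric tridiagonal matrix indexed by $0,\dots,K-1$ with

- off-diagonal entries $1/\sqrt2,\ 1/2,\ \dots,\ 1/2$;
- diagonal entries $0,\ \dots,\ 0,\ m/2$.

The nonnegative matrix $A_1$ has the positive eigenvector $(1/\sqrt2,1,\dots,1)$ with eigenvalue $1$, so $\|A_1\|=1$. Since $|A_m|\le A_1$ entrywise, $\|A_m\|\le1$. Hence
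$$G(m):=e_0^\top(\xi I-A_m)^{-1}e_0$$
is continuous on $[-1,1]$.

We compute its endpoint values. For $m=1$, let $y_k=\cosh((N/2-k)\theta)$. For $m=-1$, let $y_k=\sinh((N/2-k)\theta)$. In both cases, $y_{k-1}+y_{k+1}=2\xi y_k$ and $y_K=my_{K-1}$. It follows that
$$(\xi I-A_m)\,(y_0/\sqrt2,\,y_1,\dots,y_{K-1})^\top=\frac{\xi y_0-y_1}{\sqrt2}\,e_0 .$$
Thus $G(m)=y_0/(\xi y_0-y_1)$ for $m=\pm1$. The addition formulas give
$$G(1)=\frac{\coth(N\theta/2)}{\sinh\theta},\qquad G(-1)=\frac{\tanh(N\theta/2)}{\sinh\theta},\qquad\frac{G(1)}{G(-1)}=\kappa_K .$$

*Step 2: the instance.* Scale $H'$ so that the spectrum of $H'^{-1}$ lies in $[G(-1),G(1)]$. Applying the intermediate value theorem to each eigenvalue gives a symmetric matrix $M$ with $\|M\|\le1$ and $G(M)=H'^{-1}$.

On $\mathbb R^K\otimes\mathbb R^d$, define
$$H=(\xi I-A_0)\otimes I-\tfrac12\,e_{K-1}e_{K-1}^\top\otimes M,\qquad\Phi x=e_0\otimes x,$$
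and place coordinate $(k,j)$ in the layer of $j$.

In an eigenbasis of $M$, the matrix $H$ is a direct sum of matrices $\xi I-A_m$. Its spectrum therefore lies in $[\xi-1,\xi+1]$, and
$$\Phi^\top H^{-1}\Phi=G(M)=H'^{-1}.$$
Given data $(b_i')$ for $H'$, we use the data $b_i=\Phi b_i'$ for $H$.

*Step 3: what a run reveals.* Join two coordinates by an edge when the corresponding entry of $H$ is nonzero. Fix $w^0$ and the maps in (4).

We claim that $g^k_x$ depends on $b_i$ only through coordinates within distance $k$ of $x$. This is clear for $k=0$. If it holds up to $k-1$, then by (4), $w^k_y$ depends only on coordinates within distance $k-1$ of $y$. The formula $g^k_x=\sum_yH_{xy}w^k_y-b_{i,x}$ completes the induction.

In particular, $w^K_x$ depends only on coordinates of $b_i$ within distance $K-1$ of $x$. The vector $b_i$ is supported on the coordinates $(0,j')$, and different chains are connected only at level $K-1$. So for $j'\ne j$, the distance from $(0,j')$ to any $(k,j)$ is at least $K$. Consequently, $w^K_{(k,j)}$ depends on $b_i'$ only through $b'_{i,j}$.

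Every uploaded layer can thus be computed by reading the same layer of $b_i'$. A one-step protocol for $H'$ can simulate any $K$-step protocol for $H$ on these data and return $\Phi^\top\hat w$. Lemma 1 gives $\rho_1(H')\le\rho_K(H)$. Taking the supremum over $H'$ finishes the proof. ∎

### C.2 Proof of Theorem 2

By Theorem 1, it suffices to treat $K=1$.

**Upper bound by simple averaging.** Scale $H$ so that $I\preceq H^{-1}\preceq\kappa I$. Let $E_s$ be the coordinate projection onto window $S_s$. Each layer lies in exactly $v$ windows, so the matrices $D_s=E_s/q$ average to $I$. Moreover,
$$\frac1\ell\sum_s\|(D_s-I)x\|_{H^{-1}}^2\le\frac\kappa\ell\sum_s\|(D_s-I)x\|^2=\frac{\kappa\delta}q\|x\|^2\le\frac{\kappa\delta}q\|x\|^2_{H^{-1}}. \tag{9}$$
By (6), this proves the upper bounds in (a) and (b). If $\delta>1/4$, then $\kappa\delta/q\le4\Psi$, which proves the upper bound in (c) in that case.

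**Upper bound by imputation.** Suppose $\delta\le1/4$. Let
$$r=\min\{\sqrt\kappa,\ 1/(4\delta)\}\ge1 .$$
Obtain $M$ from $H^{-1/2}$ by capping its eigenvalues at $r$. Then
$$I\preceq M\preceq rI,\qquad M^2\preceq H^{-1}\preceq(\kappa/r^2)M^2 . \tag{10}$$

Let the columns of $B_s$ be the coordinate vectors *outside* window $S_s$. Define
$$X_s=B_s^\top MB_s\succeq I,\qquad Q_s=B_sX_s^{-1}B_s^\top M .$$
Since $B_s^\top M^2B_s\preceq rX_s$,
$$\|Q_sx\|_{M^2}^2\le r\,\|B_s^\top Mx\|^2_{X_s^{-1}}\le r\,\|B_s^\top Mx\|^2 .$$
The matrices $B_sB_s^\top$ average to $\delta I$. Hence
$$\frac1\ell\sum_s\|Q_sx\|_{M^2}^2\le r\delta\,\|x\|_{M^2}^2 . \tag{11}$$

Let $\bar Q$ be the average of the $Q_s$. By (11) and Jensen's inequality, its operator norm for $\|\cdot\|_{M^2}$ is at most $\sqrt{r\delta}\le1/2$. We may therefore define
$$D_s=(I-\bar Q)^{-1}(I-Q_s).$$
These matrices average to $I$. Also $D_sB_s=0$, so $D_sx$ uses only the layers in $S_s$.

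We have $D_s-I=(I-\bar Q)^{-1}(\bar Q-Q_s)$. Bounding the variance of $Q_sx$ by its second moment gives
$$\frac1\ell\sum_s\|(D_s-I)x\|_{M^2}^2\le4r\delta\,\|x\|_{M^2}^2 .$$
By (10), the hypothesis of (6) holds with
$$\omega=4\delta\kappa/r=\max\{4\delta\sqrt\kappa,\ 16\delta^2\kappa\}\le16\Psi .$$

**Lower bound in (a).** Apply Lemma 3 with one coordinate per layer and $\Pi=I-\mathbf 1\mathbf 1^\top/\ell$, so that $a=\ell-1$. For $S=\{s\}$,
$$\operatorname{tr}(\Pi J_S)=\frac{\Pi_{ss}}{\Sigma_{ss}}\le\frac{1-1/\ell}{1/\ell}=a .$$
We may take $\eta=1$. Letting $\varepsilon\to0$ gives $(n-1)\mathcal E_1(\kappa)\ge(\ell-1)\kappa$.

**Lower bound in (b).** Take equal layers and $d$ large. Put
$$k=qd,\qquad m=\lceil\sqrt q\,d\rceil,\qquad a=d-m ,$$
so that $m\ge k+2$ and $a\ge1$. Let $\Pi$ project onto a uniformly random $a$-dimensional subspace.

The matrix $J_S$ depends on $F_S$ only through its range. By rotation invariance, the law of $\operatorname{tr}(\Pi J_S)$ is unchanged if we let $\Pi$ project onto the first $a$ coordinates and replace $F_S$ by a standard Gaussian $d\times k$ matrix $Z$.

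Let $Z_1$ consist of the first $a$ rows of $Z$, and $Z_2$ of the other $m$ rows. Then $Z^\top\Sigma Z\succeq Z_2^\top Z_2$. The inverse Wishart mean is $\mathbb E(Z_2^\top Z_2)^{-1}=I/(m-k-1)$, so
$$\mathbb E\operatorname{tr}(\Pi J_S)\le\mathbb E\operatorname{tr}\big(Z_1(Z_2^\top Z_2)^{-1}Z_1^\top\big)=\frac{ak}{m-k-1}.$$

For each $\varepsilon$, some $\Pi$ therefore satisfies the hypothesis of Lemma 3 with $\eta=k/(m-k-1)$. Letting $\varepsilon\to0$ and then $d\to\infty$ yields
$$(n-1)\,\mathcal E_1(\kappa)\ge\lim_{d\to\infty}\frac{\kappa(d-m)(m-k-1)}{km}=\frac{(1-\sqrt q)^2}{q}\,\kappa .$$

**Lower bound in (c).** First suppose $\delta\sqrt\kappa\ge1/2$. Since $1-\sqrt q\ge\delta/2$, part (b) gives
$$(n-1)\,\mathcal E_1(\kappa)\ge\frac{\delta^2\kappa}{4q}\ge\frac\Psi8 .$$

Now suppose $\delta\sqrt\kappa<1/2$. Then $q>1/2$ and $\Psi\le2\delta\sqrt\kappa$. Let $r=\lfloor\sqrt\kappa\rfloor$. We have $r\ge\sqrt\kappa/2$ and $r\delta<1/2$. Since $\delta\ge1/\ell$, also $r<\ell$.

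Apply Lemma 3 with $r$ coordinates lying in $r$ distinct layers, and with
$$\Pi=\mathbf 1\mathbf 1^\top/r,\qquad a=1,\qquad\varepsilon=1/r .$$
If $S$ contains a fraction $y$ of these coordinates, then
$$\varepsilon\operatorname{tr}(\Pi J_S)=\frac{\varepsilon y}{1-y+\varepsilon y}.$$
This equals $1$ when $y=1$. Otherwise $1-y\ge\varepsilon$, and it is at most $1/2$.

A uniformly random $S$ misses at least one of the coordinates with probability
$$\beta\ge1-q^r\ge1-e^{-r\delta}\ge\tfrac34r\delta .$$
We may thus take $\eta=(1-\beta/2)/\varepsilon$, which gives $1/\eta-\varepsilon\ge\varepsilon\beta/2$. Since $\kappa\varepsilon\ge r$,
$$(n-1)\,\mathcal E_1(\kappa)\ge\frac{\kappa\varepsilon\,\beta/2}{\kappa\varepsilon+r-1}\ge\frac\beta4\ge\frac{3\delta\sqrt\kappa}{32}\ge\frac\Psi{22}. \qquad∎$$

### C.3 Proof of Corollary 1

In $R$ rounds, each client discloses at most $R$ layers. Apply the lower bound of Theorem 2(b) with $q=R/n\le1/4$. Its value is at least
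$$\frac{n\,\kappa_K}{4R(n-1)}>\frac{\kappa_K}{4R}.$$
Because the inequality is strict, the ratio $\kappa_K/(4R)$ is reached by one of the Gaussian priors of Lemma 3, with $d$ and $\tau$ finite and $\varepsilon>0$. The linear embedding of Appendix C.1 carries this prior to the $K$-step problem. The claim about client sampling follows from (5). ∎

### C.4 Proof of Theorem 3

**(a)** The server knows $H$ and $w^0$, so a run reveals exactly the requested layers of $b_i':=\varphi(H)b_i$.

Put $H'=H\varphi(H)^2$. The map $\varphi(H)$ is a bijective isometry from $\|\cdot\|_{H^{-1}}$ to $\|\cdot\|_{H'^{-1}}$. Applying Lemma 1 in both directions shows that the minimax constant for $H$ equals $\rho_1(H')$.

By the intermediate value theorem, as $H$ varies, $H'$ ranges over all symmetric matrices with spectrum in the image of $[1/\kappa,1]$ under $\lambda\varphi(\lambda)^2$. Up to scaling, these are all positive definite matrices of condition number at most $\chi_\varphi$.

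**(b)** Each layer is averaged over $nq$ clients, so one round is
$$w\mapsto\frac1{nq}\sum_iE_{s(i)}\big(w-\varphi(H)(Hw-b_i)\big)=(I-H\varphi(H))\,w+\hat b',$$
where $\hat b'=\frac1{nq}\sum_iE_{s(i)}b_i'$. This map is a contraction, and its fixed point satisfies $\varphi(H)Hw^\infty=\hat b'$. Therefore
$$f(w^\infty)-f^{\inf}=\tfrac12\|\hat b'-\bar b'\|^2_{H'^{-1}} .$$
Lemma 2 and (9), applied to $H'$, give the upper bound.

For equality, take $d=\ell$. Choose $H$ so that $H'^{-1}$ is proportional to $\chi_\varphi\Pi+(I-\Pi)$, where $\Pi=I-\mathbf 1\mathbf 1^\top/\ell$. Let the $b_i'$ be multiples of $\mathbf 1$, not all equal. Each vector $(E_s/q-I)\mathbf 1$ is orthogonal to $\mathbf 1$, so both inequalities in (9) are equalities at $x=\mathbf 1$. Lemma 2 then gives the stated value.

**(c)** For gradient descent, $\lambda\varphi(\lambda)=1-(1-\gamma\lambda)^K$. With $t=\gamma K$,
$$(1-e^{-1})\min\{1,t\lambda\}\le\lambda\varphi(\lambda)\le\min\{1,t\lambda\}.$$
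Let $u(\lambda)=\min\{1/\lambda,\ t^2\lambda\}$. Since $(1-e^{-1})^2>1/3$, we obtain $u/3\le\lambda\varphi^2\le u$.

If $t\le1$ or $t\ge\kappa$, the ratio of the extreme values of $u$ on $[1/\kappa,1]$ is $\kappa$. Otherwise, the maximum is $t$ and the minimum is $\min\{1,t^2/\kappa\}$. The ratio is then $\max\{t,\kappa/t\}\ge\sqrt\kappa$.

**(d)** Write $\lambda=\sin^2x$ with $x\in(0,\pi/2]$. The Fejér kernel
$$P_m(\lambda)=\frac{1-T_m(1-2\lambda)}{2m\lambda}=\frac{\sin^2(mx)}{m\sin^2x}$$
is a polynomial of degree $m-1$ in $\lambda$, and
$$0\le P_m(\lambda)\le\min\{m,\ 1/(m\lambda)\}.$$
If $m\sqrt\lambda\le1$, then $mx\le\pi/2$, and hence $P_m(\lambda)\ge4m/\pi^2$.

Define
$$\varphi=\frac14\sum_{m\in\{1,2,4,\dots\},\ m\le K}P_m .$$
By (8), this solver takes $K$ steps.

Let $y=\min\{K,\lambda^{-1/2}\}$. Summing geometric series shows that $\sum_mP_m$ is at most $2K$, and also at most $4\lambda^{-1/2}$. For a lower bound, keep only the largest power of two $m\le y$. Together these give
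$$\frac y{2\pi^2}\le\varphi(\lambda)\le y .$$
Thus $0<\lambda\varphi(\lambda)\le\sqrt\lambda\le1$, as Definition 2 requires.

Finally, $\lambda y^2=\min\{K^2\lambda,1\}$ varies by the factor $\max\{1,\kappa/K^2\}$ on $[1/\kappa,1]$. Hence $\chi_\varphi\le4\pi^4\max\{1,\kappa/K^2\}$. ∎
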